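# Arnica: A Collaborative Scoring Pipeline with End-to-End Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe Arnica, a pipeline that turns pretrust, vouches and sparse comparisons into scores in $[0,R]$. On every input, silencing one account, and thereby all fake accounts behind it, moves each score by at most $L$. Comparisons are integer intervals on a common scale, and the running time is polynomial in the input size and $R$.

For accuracy, suppose that silencing $F$ accounts cuts off all reports that contradict a given score vector. Suppose also that $n$ entities are connected by comparisons that match this vector within $\delta$, and that disconnecting them requires silencing $\kappa$ accounts. For $\varepsilon\in(0,1]$, Arnica recovers their score differences within $2n^{1+\varepsilon}\delta$ once $\kappa\ge(\log n)^{O(1/\varepsilon)}(F+\lceil R/L\rceil)$. For $\delta=0$, a factor $O(\log n)$ suffices.

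Conversely, every resilient pipeline needs $\kappa=\Omega(F+R/L)$ on every network, and error $\Omega(n\delta)$ is unavoidable on some. Composing Lipschitz modules through one value-independent voting right per account can require $\kappa=\Omega(nR/L)$. Finally, for noise-free ballots on unknown individual scales, a variant of Arnica has a participation threshold that, unlike that of Mehestan, does not depend on the preferences.

## 1 Introduction

The Tournesol platform lets its users decide together which videos deserve to be recommended. Its scoring engine, Solidago [1], spreads trust over a vouch network, derives voting rights, and aggregates the users' rescaled comparisons. Several of these steps come with a bound on the influence of a single user. An attacker, however, acts on all steps at once. The authors of [1] leave open whether the pipeline as a whole can be secured without giving up accuracy.

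Chaining the guarantees of the modules can be very costly. Consider $\kappa$ pretrusted users and $n$ entities on a line. Each of these users vouches for $n-1$ friends, and each friend compares one pair of consecutive entities. Every score difference then has $\kappa$ independent confirmations. Yet secure voting rights must be divided among the friends, so some pair is supported by a total weight of only $O(\kappa/n)$. One weight per account does not record which accounts depend on the same voucher.

**Contributions.** Our main contribution is Arnica, a pipeline that is resilient from end to end on all inputs (Theorem 5.1) and nearly optimally accurate under bounded noise and limited dissent (Theorem 6.1). It assumes interval comparisons on a common bounded scale. The participation it needs is within a polylogarithmic factor of what any resilient pipeline needs on the same network. Its amplification of noise is within a factor $O(n^\varepsilon)$ of the worst-case optimum. We assume no expansion or randomness of the vouches or of the compared pairs.

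We also prove the corresponding lower bounds, and show that the linear loss in the example above is unavoidable for weight-based pipelines (Theorem 6.2).

Finally, we treat noise-free ballots that are defined only up to individual affine maps (Theorem 7.1). In the setting of Allouah et al. [2], we need $3\lceil 2/L\rceil$ voters per entity. Their bound is at least $8(n-1)^2/L$ when the $n$ scores are distinct.

**Related work.** The closest result is the Mehestan theorem of [2], which combines Lipschitz resilience with exact recovery. It has no vouches and no noise, and recovery requires unanimous voters, any two of whom share a pair of entities. The Bradley–Terry guarantees of [3, 4] bound the effect of one comparison rather than that of one account. Resilient medians were recently extended to metric spaces [5]. Ranking on general graphs [6] and robust synchronization [7] have been studied without a vouch network.

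Our construction borrows several ideas. Flows were used against fake accounts in [8, 9], and accepting a statement supported by many disjoint paths goes back to Dolev [10]. Our participation measure is a cooperative cut in the sense of Jegelka and Bilmes [11], who show that the associated flows can be smaller than the cuts by a factor $n-1$. When all accounts are pretrusted, it is the hedge connectivity of [12, 13]. We overcome this flow–cut gap with a closure in the spirit of Bondy and Chvátal [14].

The analysis adapts the entropy method for random walks [15] and multiscale ball growing [16]. Our use of interleaved levels and margins follows ideas from differential privacy [17, 18].

**Paper structure.** Section 2 gives the model, and Sections 3 to 5 describe the three steps of Arnica. Section 6 states its accuracy and the lower bounds. Section 7 handles unknown scales, and Section 8 concludes. Full proofs are in the Appendix.

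## 2 Problem formulation and data

A pipeline maps an input $I$ to scores $\rho\in\mathbb R^E$ for the entities $[E]=\{1,\dots,E\}$, where $E\ge2$.

**Pretrust and vouches.** The input lists the entities, a finite set $U$ of accounts, a pretrusted subset $P$, and directed vouches between accounts. A *vouch path* starts in $P$ and follows zero or more vouches. An account is *reachable* if a vouch path ends at it.

**Comparisons.** Fix an integer $R\ge1$, the range of the scores in units of the reporting resolution. Each account reports any number of comparisons $(a,b,r^-,r^+)$, with $a\ne b$ and integers $-R\le r^-\le r^+\le R$. Such a comparison asserts that the true scores $\theta\in[0,R]^E$ satisfy
$$r^-\le\theta_b-\theta_a\le r^+ .$$
It is *$\delta$-accurate* for $\theta$ if this holds and $r^+-r^-\le\delta$. The intervals may come from any preprocessing of the account's own data, such as the raw scores and uncertainties of [1].

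**Problem formulation.** To *silence* an account is to delete its outgoing vouches and its report. We write $I-u$ for the input with $u$ silenced.

**Definition 2.1.** A pipeline is *end-to-end $L$-resilient* if it ignores unreachable accounts and $\|\rho(I)-\rho(I-u)\|_\infty\le L$ for every input $I$ and account $u$.

Silencing a coalition makes all its fake accounts unreachable. So $F$ accounts can move each score by at most $LF$, however many accounts and comparisons they fabricate.

Comparisons carry information only about differences. We therefore measure accuracy by
$$\mathrm{err}(a,b)=|(\rho_b-\rho_a)-(\theta_b-\theta_a)| .$$
Throughout, $t_n=\lfloor2\ln n\rfloor+1$.

## 3 Trust propagation

Step 1 assigns trust to sets of accounts. The *trust* $\tau(Y)$ of $Y\subseteq U$ is the largest number of vertex-disjoint vouch paths ending in $Y$. By Menger's theorem, it is also the least size of a set that meets every vouch path ending in $Y$. Silencing such a set leaves each member of $Y$ silent or unreachable.

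The function $\tau$ is a matroid rank function [19], hence monotone and submodular. We call $Y$ *independent* if $\tau(Y)=|Y|$.

**Packings.** A vector $w\in\mathbb R_+^U$ is *affordable* if $w(Y):=\sum_{u\in Y}w_u\le\tau(Y)$ for all $Y$. By the max-flow min-cut theorem, this holds exactly when there are weighted vouch paths with total weight $w_u$ ending at each $u$, and total weight at most $1$ containing each account.

Consider finitely many objects, each with a *load* in $\mathbb N^U$ that counts its uses of each account. A *packing* gives the objects nonnegative weights so that the weighted sum of their loads is affordable. Its *value* is its total weight.

**Lemma 3.1.**

1. In any packing, the objects that load some member of $Y$ have total weight at most $\tau(Y)$.
2. A packing of value $k+1$ in $I$ can be reduced to a packing of value $k$ in $I-u$ that does not load $u$.
3. Suppose that every object has total load between $1$ and $h$. If every set of accounts that meets the support of every load has trust at least $\kappa$, then there is a packing of value $\kappa/h$.

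The proof is in Appendix A.

## 4 Claim certification

Step 2 determines which statements have $k$ independent confirmations. A *claim* $(a,b,r)$, with $a\ne b$ and $r\in\{-R,\dots,R\}$, states that $\theta_b-\theta_a\ge r$. A comparison consists of the two claims $(a,b,r^-)$ and $(b,a,-r^+)$.

A *derivation* of $(a,b,r)$ is a chain of at most $E$ claims that leads from $a$ to $b$ and whose bounds sum to at least $r$. Each claim in the chain is either taken from a report, which puts one unit of load on its author, or is already certified, which costs nothing.

**Definition 4.1.** For an integer $k\ge1$, the set $\mathcal C_k$ of *certified claims* is built as follows. Start from the trivial claims $(a,b,-R)$. Repeatedly add any claim that has a packing of derivations of value $k$.

The rule is monotone, so the order of additions is irrelevant and $\mathcal C_{k+1}\subseteq\mathcal C_k$. Each claim may use the whole capacity of the vouch network. In the example of the introduction, exact reports therefore certify every consecutive difference at level $\kappa$, and then every difference.

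**Proposition 4.2.** For all $k\ge1$ and $u\in U$,
$$\mathcal C_{k+1}(I)\subseteq\mathcal C_k(I-u)\subseteq\mathcal C_k(I).$$
Moreover, if the accounts whose reports contradict $\theta\in[0,R]^E$ have trust less than $k$, then $\theta$ satisfies $\mathcal C_k$.

*Proof.* Each statement follows by induction on the order in which claims are added. The first inclusion uses Lemma 3.1(2). The second holds because a load affordable in $I-u$ is affordable in $I$. For the last statement, Lemma 3.1(1) shows that each packing of value $k$ contains a derivation that uses no contradicting account. ∎

## 5 Model aggregation

Step 3 turns certified claims into scores. Let $k_0\ge1$ be the first level at which $\mathcal C_k$ has a solution in $[0,R]^E$. For $k\ge k_0$, the solutions form a nonempty compact set that is closed under coordinatewise minimum. Let $\rho^k$ be its least element. With $K=\lceil R/L\rceil$, Arnica outputs
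$$\rho=\frac1K\sum_{k=k_0}^{k_0+K-1}\rho^k .$$
Since $\tau(U)\le|P|$, Proposition 4.2 with $\theta=0$ shows that $k_0\le|P|+1$ and that $\rho^k=0$ for $k>|P|$.

**Theorem 5.1.** Arnica is end-to-end $L$-resilient. It is deterministic and runs in time polynomial in the input size and $R$.

*Proof sketch.* Silencing an account shifts the levels by at most one, so the sum changes by at most $R$. Each certification is a linear program. See Appendix B.

## 6 Evaluation

### 6.1 Accuracy

Fix an input, a vector $\theta\in[0,R]^E$, a noise level $\delta\ge0$ and a set $S$ of $n\ge2$ entities. The pipeline is not told $\theta$, $\delta$ or $S$.

The *dissent* $F$ is the trust of the set of accounts whose reports contradict $\theta$. The *participation* is
$$\kappa=\min_{\emptyset\ne A\subsetneq S}\tau\big(\{\text{authors of $\delta$-accurate comparisons between $A$ and $S\setminus A$}\}\big).$$
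Thus $\kappa$ accounts must be silenced to disconnect $S$.

If $f$ accounts of a truthful input are corrupted and create any number of fake accounts, then $F\le f$ and $\kappa$ drops by at most $f$.

**Theorem 6.1.** Let $k=F+\lceil R/L\rceil$. The output of Arnica has the following properties.

1. Let $\varepsilon\in(0,1]$. If $\kappa\ge(6t_n)^{7/\varepsilon}k$, then $\mathrm{err}(a,b)\le2n^{1+\varepsilon}\delta$ for all $a,b\in S$.
2. If $\delta=0$ and $\kappa\ge4t_nk$, then $\mathrm{err}(a,b)=0$ for all $a,b\in S$.
3. Let $h\ge1$. Suppose that, whenever fewer than $hk$ accounts are silenced, $a$ and $b$ remain joined by a chain of at most $h$ $\delta$-accurate comparisons from reachable accounts. Then $\mathrm{err}(a,b)\le h\delta$.

*Proof sketch.* The certified claims define a distance on $S$. From any proper subset, we can step out through a random comparison that is unlikely to depend on any given set of small trust. The endpoint of a walk made of such steps has entropy at most $\ln n$. This forces two walks, started at the two ends of some step, to have overlapping endpoint laws. Joining them certifies that step, which gives part 2.

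With noise, each new certificate inherits the errors of earlier ones, and this argument alone lets them compound. For part 1, we instead shrink a set of centers by a large factor in each of a few rounds, while keeping every entity within $O(\log n)$ uncertified steps of a center. Part 3 follows from Lemma 3.1(3). See Appendix C.

### 6.2 Lower bounds

A *design* specifies pretrust, vouches and who compares which pairs. For an integer vector $\theta$, let $I(\theta)$ be the input in which all these comparisons are exact. Its participation $\kappa$ on $S=[E]$ depends only on the design.

In the *chain design*, there are $\kappa$ pretrusted accounts. Each vouches for $E-1$ accounts of its own, the $j$-th of which compares $j$ with $j+1$. Its participation is $\kappa$.

Call a pipeline *weight-based with constant $L$* if it has the following form for some $C>0$.

- It computes voting rights $w\in\mathbb R_+^U$ from the design. Silencing an account moves $w$ by at most $C$ in $\ell_1$ norm, and $w=0$ when all pretrusted accounts are silent.
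- It then applies an aggregator that ignores reports of weight zero and is $(L/C)$-Lipschitz in $w$, from $\ell_1$ to $\ell_\infty$.

An example is LipschiTrust [1], restricted to non-silent accounts, followed by a Lipschitz-resilient aggregator.

**Theorem 6.2.**

1. Fix any design. Suppose that an end-to-end $L$-resilient pipeline has errors at most $R/2$ on $I(\theta)$ for all $\theta\in\{0,R\}^E$, even when up to $F$ accounts are silenced. Then $\kappa\ge F+R/(4L)$.
2. On the chain design, a weight-based pipeline with constant $L$ has this accuracy, even for $F=0$, only if $\kappa\ge(E-1)R/(4L)$.
3. Let $\delta$ be an integer with $0\le(E-1)\delta\le R$. On the chain design, for any $\kappa$, every pipeline has an error of at least $(E-1)\delta/2$ for some $\theta$ and some input whose comparisons are all $\delta$-accurate.

The proof is in Appendix D. Part 1 applies to each design separately and allows unlimited computation. So, on every design, the participation threshold of Arnica is optimal up to $O(\log E)$ without noise, and up to a polylogarithmic factor in Theorem 6.1(1).

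## 7 Model scaling

We now drop the common scale. As in [2], each account $u$ reports a *ballot* $x_u$ of rational scores for some of the entities.

A *preference* is a vector $\theta\in[0,1]^E$ with minimum $0$ and maximum $1$. Account $u$ *agrees* with $\theta$ if $x_u$ is the restriction of an increasing affine image of $\theta$. Let $F(\theta)$ be the trust of the accounts that do not agree.

Two accounts are *comparable* if there are two entities to which each of them gives distinct scores. A set $Q$ of accounts is *$\kappa$-linked* if, whenever $\tau(Y)<\kappa$, the set $Q\setminus Y$ scores every entity and is connected under comparability.

**Theorem 7.1.** For every $L>0$, there is a deterministic polynomial-time pipeline for ballots that is end-to-end $L$-resilient and invariant under increasing affine changes of each ballot. It outputs exactly $\theta$ whenever some set $Q$ of accounts agreeing with $\theta$ is $\kappa$-linked, with
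$$\kappa\ge16\,t_{|Q|}\,\big(2F(\theta)+\lceil2/L\rceil\big).$$
If the members of $Q$ are pairwise comparable, the factor $16\,t_{|Q|}$ can be replaced by $3$.

*Proof sketch.* We certify changes of scale between accounts, decode a candidate preference by majority, and shrink it according to its margin. See Appendix E.

**Comparison with Mehestan.** Suppose that all accounts are pretrusted, unanimous and pairwise comparable. Theorem 3 of [2] has the threshold $(8/L)(\Delta_{\max}/\Delta_{\min})^2$ voters per entity, where $\Delta_{\max}$ and $\Delta_{\min}$ are the largest and smallest nonzero gaps of $\theta$. Its authors ask whether the trade-off is fundamental.

Theorem 7.1 needs $3\lceil2/L\rceil$ voters per entity, so the dependence on $\theta$ is avoidable. The dependence on $L$ is necessary. If $\kappa$ voters can make a score difference either at least $1$ or at most $-1$, then silencing them all gives $2\le4L\kappa$.

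## 8 Conclusion

For interval comparisons on a common bounded scale, end-to-end resilience is compatible with nearly optimal participation and nearly optimal worst-case error. Weight-based pipelines cannot achieve this in general. Arnica does so by reusing the vouch network for each claim. Our results are theoretical, and Appendix F lists their limitations.

# Appendix

## A Trust propagation (proof of Lemma 3.1)

Let $w$ denote the total load of the packing.

(1) The weight in question is at most $w(Y)\le\tau(Y)$.

(2) Realize $w$ by weighted vouch paths, and delete those that contain $u$. They weigh at most $1$. The remaining paths realize a load $w'\le w$ that is affordable in $I-u$, with $w'_u=0$ and $\sum_v(w_v-w'_v)\le1$.

For each account $v$ in turn, lower the weights of objects that load $v$ until the load on $v$ is at most $w'_v$. Each such object loads $v$ at least once, so this costs at most $w_v-w'_v$ in value. The total loss is at most $1$.

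(3) Take a packing of maximum value, and call $Y$ *tight* if $w(Y)=\tau(Y)$. By submodularity, the union $Y^*$ of all tight sets is tight. Every object loads $Y^*$, since otherwise its weight could be increased. Hence $\kappa\le\tau(Y^*)=w(Y^*)$, which is at most $h$ times the value. ∎

## B Model aggregation (proof of Theorem 5.1)

**Resilience.** Affordable loads vanish on unreachable accounts, so these accounts have no effect. Use primes for quantities computed from $I-u$. Proposition 4.2 gives $k_0'\in\{k_0-1,k_0\}$ and, coordinatewise,
$$\rho^{k+1}\le\rho'^{\,k}\quad(k\ge k_0'),\qquad\rho'^{\,k}\le\rho^k\quad(k\ge k_0).$$
All these vectors lie in $[0,R]^E$.

If $k_0'=k_0$, summing gives $K\rho-R\le K\rho'\le K\rho$.

If $k_0'=k_0-1$, the first inequality gives $K\rho\le K\rho'$. Bounding $\rho'^{\,k_0-1}$ by $R$ and using the second inequality for the other terms gives $K\rho'\le K\rho+R$.

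In both cases, $\|\rho-\rho'\|_\infty\le R/K\le L$.

**Computation.** There are $O(E^2R)$ claims, and only the levels $k\le|P|$ need to be computed. Derivations are paths in an acyclic graph whose $O(E^3R)$ vertices record the number of claims used, the current entity and the current sum of bounds. A packing is a flow in this graph whose loads are delivered by a flow in the vouch network. Its maximum value is therefore given by a linear program of polynomial size. Finally, the Bellman–Ford algorithm decides whether $\mathcal C_k$ has a solution in $[0,R]^E$ and finds the least one. ∎

## C Accuracy (proof of Theorem 6.1)

### C.1 Two walks must meet

Consider a finite undirected multigraph on $n$ vertices, in which each link has a nonnegative length and a load. A *route* is a walk in this graph, along which lengths and loads add up. A finitely supported random route is *$\beta$-spread* if its expected load $w$ satisfies $w(Y)\le\beta\tau(Y)$ for all $Y$. Write $t=t_n$.

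**Lemma C.1.** Let $A_0,\dots,A_t$ be sets of vertices, with $A_t\ne\emptyset$. For each $i\ge1$ and $x\in A_i$, suppose we are given a $\beta$-spread random route from $x$ to $A_{i-1}$, of length at most $\Lambda$. Then, for one of these random routes, its start $x$ and one of its possible endpoints $y$ are joined by a packing of value $1/(4t\beta)$ of routes of length at most $2t\Lambda$.

*Proof.* From $x\in A_i$, follow the given routes successively down to $A_0$. Let $\mu_{i,x}$ be the law of the final vertex. If $y$ is the end of the first route, then $\mu_{i,x}=\mathbb E\,\mu_{i-1,y}$. The Shannon entropies thus satisfy
$$H(\mu_{i,x})=\mathbb E\,H(\mu_{i-1,y})+\mathbb E\,\mathrm{KL}(\mu_{i-1,y}\,\|\,\mu_{i,x}).$$
Suppose that all these pairs of laws were at total variation distance at least $1/2$. By Pinsker's inequality, every divergence would be at least $1/2$. Then $H(\mu_{t,x})\ge t/2>\ln n$ for $x\in A_t$, which is impossible.

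So there are $i,x,y$ for which the numbers $m_z=\min\{\mu_{i,x}(z),\mu_{i-1,y}(z)\}$ sum to at least $1/2$. For each $z$ with $m_z>0$, condition both walks to end at $z$, join the first to the reverse of the second, and give the resulting distribution total weight $m_z$.

Since $m_z$ is at most the probability that either walk ends at $z$, the total load on $Y$ is at most the sum of the two unconditioned expected loads. This is at most $2t\beta\tau(Y)$. Dividing all weights by $2t\beta$ gives a packing of value at least $1/(4t\beta)$. ∎

### C.2 The certified distance

Fix $k=F+K$. The *slack* of a claim $(a,b,r)$ is $\theta_b-\theta_a-r$. By Proposition 4.2, all claims in $\mathcal C_k$ have nonnegative slack.

For $a\ne b$, let $d(a,b)$ be the least number such that $\mathcal C_k$ contains a claim from $a$ to $b$ and a claim from $b$ to $a$ with at most that slack. Put $d(a,a)=0$.

Proposition 4.2 also gives $k_0\le F+1$. Every level in the average defining $\rho$ is thus at most $k$, so $\rho$ satisfies $\mathcal C_k$. Consequently
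$$\mathrm{err}(a,b)\le d(a,b),$$
and it remains to bound $d$.

We use routes on $S$ with two kinds of links. An *edge* is a $\delta$-accurate comparison. It has length $\delta$ and loads its author once. A *jump* joins any $a$ and $b$, has length $d(a,b)$ and has no load.

**Lemma C.2.** If $a$ and $b$ are joined by a packing of value at least $k$ of routes of length at most $D$, then $d(a,b)\le D$.

*Proof.* Assume $a\ne b$ and erase loops, which increases neither lengths nor loads. In either direction, each link supplies a claim whose slack is at most its length. So each route is a chain of claims whose integer bounds sum to at least $r=\lceil\theta_b-\theta_a-D\rceil\le R$.

If $r\ge-R$, then $(a,b,r)$ is certified and has slack at most $D$. Otherwise the trivial claim has slack at most $D$. Reversing the routes handles the other direction. ∎

Applying this to two consecutive jumps shows that $d$ satisfies the triangle inequality. Write $B(x,r)=\{y\in S:d(x,y)\le r\}$.

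By the definition of $\kappa$, every nonempty proper subset of $S$ has $\kappa$ outgoing edges whose authors are distinct and form an independent set. A uniformly random one of these edges is $(1/\kappa)$-spread, because an independent set contains at most $\tau(Y)$ members of $Y$.

### C.3 Proof of parts 2 and 3

For part 2, suppose that $d$ does not vanish on $S\times S$. Then every ball $B(x,0)$ is a proper subset of $S$. From $x$, choose one of $\kappa$ outgoing edges as above, jump to its inner end, and cross it. This route has length $0$, is $(1/\kappa)$-spread, and ends outside $B(x,0)$.

Apply Lemma C.1 with all $A_i=S$. It gives $x,y$ with $d(x,y)>0$ that are joined by a packing of value $\kappa/(4t)\ge k$ of routes of length $0$. This contradicts Lemma C.2.

For part 3, assume $a\ne b$ and take $S=[E]$. Let the objects be the paths of at most $h$ edges from $a$ to $b$. If $Y$ contains an author of every such path, then silencing $\tau(Y)$ accounts destroys them all. Hence $\tau(Y)\ge hk$. Lemmas 3.1(3) and C.2 give $d(a,b)\le h\delta$. ∎

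### C.4 Plans

Fix an integer $g\ge2$ and put $p=4gt^2k$. Note that $t\ge2$.

A *$q$-plan from $x$* is a finite rooted tree whose nodes are located at entities of $S$, with the root at $x$. An inner node located at $y$ is of one of two types.

- A *jump* has one child, located at some $y'$ and reached with length $d(y,y')$.
- A *fan* has at least $q$ children. Each is given by an edge $ab$, is located at $b$, and is reached with length $d(y,a)+\delta$. The authors of these edges are distinct and form an independent set.

The *depth* of a plan is the largest number of fans on a branch. Its *length* is the largest total length of a branch. To *prune* a plan is to delete some children of fans, together with their subtrees.

Choosing children uniformly turns a $p$-plan of depth at most $N$ into an $(N/p)$-spread random route.

**Lemma C.3.**

1. If a $p$-plan from $x$, of depth at most $t$ and length at most $\ell$, ends at $y$ with probability at least $1/g$, then $d(x,y)\le\ell$.
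2. Let $q>p$ and $T\subseteq S$. Every $q$-plan can be pruned either to a $p$-plan with all leaves in $T$, or to a $(q-p)$-plan with no leaf in $T$.

*Proof.* (1) Weight each route ending at $y$ by $p/t$ times its probability. This is a packing of value at least $p/(gt)\ge k$, so Lemma C.2 applies.

(2) Use induction from the leaves. A jump inherits an alternative from its child. At a fan, either at least $p$ children satisfy the first alternative, or at least $q-p$ satisfy the second. ∎

### C.5 Shrinking the set of centers

Call $Z\subseteq S$ *$(q,\ell)$-attracting* if every entity of $S$ has a $q$-plan of depth at most $t-1$ and length at most $\ell$, with all leaves in $Z$.

**Lemma C.4.** Let $Z$ be $(q,\ell)$-attracting, with $3p\le q\le\kappa$ and $\ell\ge\delta$. Then some set $Z'$ with $|Z'|\le\max\{1,|Z|/g\}$ is $(q-2p,\,14gt^2\ell)$-attracting.

*Proof.* Put $\Lambda=3g\ell$ and $D=t\Lambda$. Call $x$ *crowded* if $B(x,3D)$ contains at least $\min\{g,|Z|\}$ points of $Z$.

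**Step 1: escaping from an uncrowded ball.** Let $x$ be uncrowded. We construct a $(q-p)$-plan from $x$, of depth at most $2t$ and length at most $\Lambda$, with all leaves outside $B(x,2D)$.

Let $T=Z\cap B(x,2D)$, so that $|T|<g$. Consider $z\in T$. There are at most $g-2$ other points in $T$. Hence, for some $j\in\{0,\dots,g-2\}$, no point $y\in T$ satisfies
$$3j\ell<d(z,y)\le3(j+1)\ell .$$
The ball $A=B(z,(3j+1)\ell)$ is contained in $B(x,3D)$, which misses a point of $Z$. So $A\ne S$.

Form a fan at $z$ from $\kappa$ edges leaving $A$, and attach to each child its plan towards $Z$. This is a $q$-plan of depth at most $t$ and length at most
$$(3j+1)\ell+\delta+\ell\le3(j+1)\ell .$$

Suppose that it can be pruned to a $p$-plan with all leaves in $T$. Then this $p$-plan ends at some $y\in T$ with probability at least $1/g$. Lemma C.3(1) gives $d(z,y)\le3(j+1)\ell$, so $d(z,y)\le3j\ell$ by the choice of $j$.

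By averaging, the subtree of some child $b$ of the root also ends at $y$ with probability at least $1/g$. Lemma C.3(1) gives $d(b,y)\le\ell$. Hence $b\in A$, although all children of the root lie outside $A$. This is a contradiction.

By Lemma C.3(2), the plan from $z$ can therefore be pruned to a $(q-p)$-plan with all leaves in $Z\setminus T$. Now take the plan from $x$ towards $Z$, and attach such a pruned plan at each leaf in $T$. The result has depth at most $2t$, length at most $\ell+3(g-1)\ell\le\Lambda$, and all leaves outside $B(x,2D)$.

**Step 2: reaching a crowded entity in few steps.** Let $W_0=\emptyset$. Let $W_i$ consist of

- the crowded entities, and
- the entities at which there is a jump, or a fan with at least $q-2p$ children, whose children all lie in $W_{i-1}$ and are reached with length at most $3D$.

We show that $W_t=S$.

Let $x\notin W_i$, where $i\ge1$. Then $x$ is uncrowded. Take its plan from Step 1, and cut each branch at its first node outside $B(x,2D)$. Every inner node now lies in $B(x,2D)$ and reaches its children with length at most $\Lambda\le D$. By the triangle inequality, the same jump or fan can be made directly from $x$ with length at most $3D$.

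Since $x\notin W_i$, no jump of this plan leads into $W_{i-1}$, and each fan has fewer than $q-2p$ children in $W_{i-1}$. Deleting these children leaves a $p$-plan. Its random route is $(2t/p)$-spread, has length at most $\Lambda$, and ends outside both $W_{i-1}$ and $B(x,2D)$.

If $W_t\ne S$, apply Lemma C.1 with $A_i=S\setminus W_i$. It gives $x,y$ with $d(x,y)>2D$ that are joined by a packing of value $p/(8t^2)\ge k$ of routes of length at most $2t\Lambda=2D$. This contradicts Lemma C.2.

**Step 3: choosing the new centers.** The set $W_1$ consists exactly of the crowded entities. So every entity has a $(q-2p)$-plan with crowded leaves, whose branches have at most $t-1$ steps of length at most $3D$ each.

Let $Z'$ be a maximal set of crowded entities at pairwise distances greater than $6D$. Append to each leaf a jump of length at most $6D$ into $Z'$. The length is then at most
$$3(t+1)D=9t(t+1)g\ell\le14gt^2\ell .$$
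The balls of radius $3D$ around the points of $Z'$ are disjoint, and each contains at least $\min\{g,|Z|\}$ points of $Z$. This gives the bound on $|Z'|$. ∎

### C.6 Proof of part 1

Put
$$J=\left\lfloor\frac{\varepsilon\ln n}{2\ln(6t)}\right\rfloor .$$

If $J=0$, then $n<(6t)^{2/\varepsilon}$, so $\kappa\ge(n-1)k$. Silencing fewer than $\kappa$ accounts leaves $S$ connected. Part 3 with $h=n-1$ then gives errors at most $(n-1)\delta$.

Otherwise, let $g=\lceil n^{1/J}\rceil$, so that $2\le g\le2n^{1/J}$. We have $J\le t$, and $J\ge\varepsilon\ln n/(4\ln(6t))$ gives $n^{1/J}\le(6t)^{4/\varepsilon}$. Hence
$$(2J+1)p\le12Jgt^2k\le24t^3(6t)^{4/\varepsilon}k\le(6t)^{7/\varepsilon}k\le\kappa .$$

The set $S$ is $(\kappa,\delta)$-attracting, by plans with a single node. We can thus apply Lemma C.4 $J$ times. Since $g^J\ge n$, we obtain a singleton $\{z\}$ that is $(p,(14gt^2)^J\delta)$-attracting. By Lemma C.3(1), every entity of $S$ is within $(14gt^2)^J\delta$ of $z$. Therefore, for all $a,b\in S$,
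$$d(a,b)\le2(14gt^2)^J\delta\le2n(6t)^{2J}\delta\le2n^{1+\varepsilon}\delta .\qquad∎$$

## D Lower bounds (proof of Theorem 6.2)

For $\emptyset\ne A\subsetneq[E]$, put $\theta=R\mathbf 1_A$ and $\theta'=R\mathbf 1_{[E]\setminus A}$. The inputs $I(\theta)$ and $I(\theta')$ differ only in comparisons that cross $A$. Fix $a\in A$ and $b\notin A$. Errors of at most $R/2$ force the two values of $\rho_a-\rho_b$ to differ by at least $R$.

(1) Let $A$ attain the minimum that defines $\kappa$. Let $X$ be a set of $\kappa$ accounts that meets every vouch path to an author of a crossing comparison.

In both inputs, first silence $\min\{F,\kappa\}$ members of $X$. By assumption, the two values of $\rho_a-\rho_b$ still differ by at least $R$. Then silence the rest of $X$. The reachable parts of the two inputs now coincide, so their outputs are equal. Each of these further silencings moves each of the two values by at most $2L$. Hence $R\le4L\max\{\kappa-F,0\}$.

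(2) Silencing the $\kappa$ pretrusted accounts makes all voting rights vanish, so $\|w\|_1\le C\kappa$. For some $j$, the accounts that compare $j$ with $j+1$ therefore have total weight at most $C\kappa/(E-1)$.

Take $A=\{1,\dots,j\}$. Both inputs have the same voting rights. Setting the weights of these accounts to zero makes the two outputs equal, and moves each score by at most $L\kappa/(E-1)$. Hence $R\le4L\kappa/(E-1)$.

(3) Let every comparison be $(j,j+1,0,\delta)$. All of them are $\delta$-accurate both for $\theta=0$ and for $\theta_j=(j-1)\delta$. For one of these two vectors, $\mathrm{err}(1,E)\ge(E-1)\delta/2$. ∎

## E Model scaling (proof of Theorem 7.1)

**The pipeline.** For $k\ge1$, build a graph $\Gamma_k$ on the accounts. Start from the comparability graph. Repeatedly join two distinct accounts if they have a packing of value $k$ of paths in the current graph, where a path loads its interior vertices.

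A *witness* for a triple $(a_1,a_2,a_3)\in[E]^3$ is a triple of accounts $(u_1,u_2,u_3)$, pairwise equal or adjacent in $\Gamma_k$, such that $u_i$ scores $a_i$. It loads each $u_i$ once. Let $\sigma\le|P|$ be the largest $k$ at which every triple has a packing of witnesses of value $k$, or $0$ if there is no such $k$. These graphs and packings are computable by linear programming, with polynomially many objects in each packing.

The *margin* of a preference is $m(\theta)=\sigma-2F(\theta)$. We show next that at most one preference has a positive margin, and that it can be found in polynomial time. The pipeline outputs
$$\min\{1,Lm(\theta)/2\}\cdot\theta$$
for this preference, or $0$ if there is none. Neither $\sigma$ nor $F$ is affected by unreachable accounts or by increasing affine changes of the ballots.

**Decoding.** Suppose that $m(\theta)>0$. Every account with an edge in $\Gamma_\sigma$ has an edge in the comparability graph, and hence a nonconstant ballot. If such an account $u$ agrees with $\theta$, then $x_u$ is the restriction of $\varphi_u\circ\theta$ for a unique increasing affine map $\varphi_u$.

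Without knowing $\theta$, we label each oriented edge $uv$ with an affine map that equals $\varphi_v\circ\varphi_u^{-1}$ whenever both ends agree with $\theta$.

- For comparable accounts, read the map off a pair of entities that both score distinctly.
- For each added edge, in order, compose the labels along every path of its packing. Take the map that carries more than half of the weight, or the identity if there is none.

Paths with a dissenting interior vertex weigh at most $F(\theta)<\sigma/2$. So the labels have the required property, by induction.

The same induction shows that adjacent agreeing accounts are joined by a path of agreeing accounts in the comparability graph. Their label is thus a product of at most $|U|$ initial labels, which gives a known polynomial bound on its bit length. We replace any label exceeding this bound by the identity. This affects only edges with a dissenting end, and keeps the computation polynomial.

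Next, express the three scores of each witness on the scale of $u_1$. A witness without dissenters yields $(\theta_{a_1},\theta_{a_2},\theta_{a_3})$ up to an increasing affine map. Such witnesses carry more than half of the weight, so a majority vote recovers each triple up to such a map. This identifies a lowest and a highest entity, and then $\theta$ itself.

The procedure did not depend on $\theta$, so at most one preference has a positive margin. On an arbitrary input, we run it and compute the margin of its candidate, if any, by a maximum flow.

**Resilience.** As in Proposition 4.2, Lemma 3.1(2) and induction show that every edge of $\Gamma_{k+1}(I)$ avoiding $u$ lies in $\Gamma_k(I-u)$. Also $\Gamma_k(I-u)\subseteq\Gamma_k(I)$. Applying Lemma 3.1(2) to the witnesses shows that silencing $u$ lowers $\sigma$ by $0$ or $1$.

Silencing $u$ also lowers each $F(\theta)$ by $0$ or $1$, since at most one of a family of disjoint paths contains $u$. Every margin therefore changes by at most $2$.

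If a single preference has a positive margin in one or both inputs, its coefficient changes by at most $L$. If two different preferences have positive margins, one in each input, then both margins are at most $2$, and both outputs lie in $[0,L]^E$. If none has, both outputs are zero. In every case, each score changes by at most $L$.

**Recovery.** Put $k=2F(\theta)+\lceil2/L\rceil$. It suffices to show that $\sigma\ge k$.

Suppose first that $Q$ is a clique of $\Gamma_k$, as it is under pairwise comparability. Since $Q$ is $\kappa$-linked, each entity is scored by an independent set of $\kappa$ members of $Q$. For a triple of entities, choose one account uniformly from each of the three sets. This random witness has expected load at most $3\tau(Y)/\kappa$ on each $Y$. It gives a packing of value $\kappa/3\ge k$, as required.

It remains to show that $Q$ is a clique when $\kappa\ge16t_{|Q|}k$. Suppose that it is not, and let $A$ be the set of its members that have a non-neighbor in $Q$. Fix $u\in A$. Let $N$ and $O$ be its neighbors and non-neighbors in $Q\setminus\{u\}$.

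We claim that every set $Y$ meeting all edges between $N$ and $O$ has $\tau(Y)\ge\kappa-k$. Suppose otherwise. We may assume that $Y\subseteq N\cup O$.

- If $O\not\subseteq Y$, then removing $Y$ separates $u$ from $O\setminus Y$.
- If $O\subseteq Y$, choose $o\in O$. The set $M$ of common neighbors of $u$ and $o$ in $Q$ has trust less than $k$, since otherwise $u$ and $o$ would have been joined. So $M\cup(O\setminus\{o\})$ has trust less than $\kappa$, and removing it isolates $o$ while keeping $u$.

The comparability graph is a subgraph of $\Gamma_k$, so both cases contradict that $Q$ is $\kappa$-linked. This proves the claim.

Let each edge $vo$ between $N$ and $O$ load its two ends. By Lemma 3.1(3), these edges have a packing of value $(\kappa-k)/2\ge\kappa/4$. Normalizing it gives a $(4/\kappa)$-spread random step $u\to v\to o$, which ends at a non-neighbor $o$ of $u$. In particular, $o\in A$.

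Regard these steps as links of length zero on $Q$, and apply Lemma C.1 with all $A_i=A$. It yields two distinct non-adjacent accounts joined by a packing of walks of value $\kappa/(16t_{|Q|})\ge k$. Every other account on these walks is loaded. Erasing loops thus gives a packing of paths as in the definition of $\Gamma_k$. So the two accounts are adjacent, a contradiction. ∎

## F Open research challenges

**Averaging noise.** Theorem 6.1 treats noise in the worst case, and counts any account with a wrong interval as a dissenter. It does not show that independent errors average out. It also gives no accuracy guarantee for a deeply divided community, although resilience still holds there.

**Noise with unknown scales.** Theorem 7.1 requires exact agreement. Combining it with the noise tolerance of Theorem 6.1 remains open. It tolerates some dissent, but does not settle the conjecture of [2] about bare majorities.

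**Sharper and faster pipelines.** We do not know whether the logarithmic factors, or the factor $n^\varepsilon$, can be removed in polynomial time. The constants of Theorem 6.1(1) are large, and the linear programs would need substantial acceleration before use at the scale of Tournesol.
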